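# Generalization Bounds for Multidomain Discriminant Analysis via a Single Supermartingale

Claude

*Autonomous unpublished manuscript*

**Abstract**

Domain generalization (DG) asks for a predictor that is trained on several source domains and remains accurate on a new one. Hu et al. (2019) support Multidomain Discriminant Analysis (MDA) with a uniform bound on the generalization error after a feature transformation. We derive this bound from one elementary exchange inequality and one supermartingale. The proof needs no separate symmetrization, contraction or McDiarmid step, and no concentration inequality in Hilbert space. It removes two terms and a logarithmic factor from the bound, and it also controls the excess risk. The published statement needs one correction: we prove it for every $\delta$ with one $\log(1/\delta)$ read as $\log(2/\delta)$, and we show that it is false as printed.

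## 1 INTRODUCTION

A classifier is often deployed on data collected under conditions that it never met in training. Domain generalization (DG; Blanchard et al., 2011) models this by drawing the domains themselves at random. The learner sees $\bar n$ labeled instances from each of $m$ source domains and is evaluated on a fresh domain. Instances from the same domain are dependent, so bounds for i.i.d. samples do not apply to the pooled data.

Kernel methods for DG first learn a feature transformation $\mathbf W=\mathbf\Phi^T\mathbf B$, where $\mathbf\Phi$ collects the training features (Muandet et al., 2013; Hu et al., 2019). Let $\mathbf K=\mathbf\Phi\mathbf\Phi^T$ and $r^2=\operatorname{tr}(\mathbf B^T\mathbf K\mathbf B)$. Let $\Delta$ be the largest absolute gap between training loss and expected test loss over decision functions of norm at most one. The main guarantee for MDA (Hu et al., 2019, Theorem 3) asserts that, with probability at least $1-\delta$,

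$$
\Delta\le U_\ell\left(\sqrt{\frac{\log(2/\delta)}{2m\bar n}}+\sqrt{\frac{\log(1/\delta)}{2m}}\right)+r\left(c_1\sqrt{\frac{\log(2m/\delta)}{\bar n}}+\frac{c_2}{\sqrt{m\bar n}}+\frac{c_2}{\sqrt m}\right).\tag{1}
$$

The constants are recalled in Section 3.1.

The original proof splits $\Delta$ into three suprema and establishes concentration for each. The shortest route we know in the literature is that of Blanchard et al. (2021, Section 3.3), who regard each sample set as one observation. Written out in full, it passes through the $m$ observations three times: for McDiarmid's inequality, for symmetrization with a ghost sample, and for the contraction principle that removes the loss.

Our proof passes through them once. We show in a few lines that, inside a maximum, the centered loss of a sample set can be exchanged for a random linear function. Making this exchange for the sample sets not yet observed produces a supermartingale. Its last value is the deviation of interest, and its first value is bounded by a variance computation. Only scalar Azuma–Hoeffding is then needed, and we include its proof.

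The confidence level in (1) needs care. The original argument intersects three events of probability $1-\delta$, so it supports at most the level $1-3\delta$. The level $1-\delta$ is false in general (Section 5.1). We obtain a smaller right-hand side, at level $1-\delta$ for each sign of the gap and hence at level $1-2\delta$ for $\Delta$. As a supplement, a tail inequality of Pinelis (2006) recovers (1) exactly as printed when $\delta\le3\cdot10^{-5}$.

Section 2 collects two elementary estimates, and Section 3 builds the supermartingale. The learning guarantees are in Section 4, the counterexamples in Section 5, and a summary in Section 6. Appendix C records the origin of each idea.

## 2 PRELIMINARY ON MEAN EMBEDDINGS AND SUPERMARTINGALES

Throughout, Hilbert spaces are real and separable, maps are measurable, and $0<\delta<1$.

Let $k'_x$ be a kernel on $\mathcal X$ bounded by $U_{k'_x}^2$. The mean embedding of a distribution $\mathbb P$ is $\mu_{\mathbb P}=\mathbb E_{X\sim\mathbb P}\,k'_x(X,\cdot)$ (Smola et al., 2007). Let $\hat{\mathbb P}$ be the empirical distribution of $\bar n$ independent draws from $\mathbb P$. Since variances of independent vectors add,

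$$
\mathbb E\|\mu_{\hat{\mathbb P}}-\mu_{\mathbb P}\|\le\big(\mathbb E\|\mu_{\hat{\mathbb P}}-\mu_{\mathbb P}\|^2\big)^{1/2}\le U_{k'_x}/\sqrt{\bar n}.\tag{2}
$$

Let $M_0,\dots,M_m$ be a supermartingale such that, given the past, each increment lies in an interval of length $U>0$. The inequality of Hoeffding (1963) and Azuma (1967) states that

$$
\Pr\left[M_m-M_0>U\sqrt{\tfrac m2\log(1/\delta)}\right]\le\delta.\tag{3}
$$

To prove it, let $\Lambda$ be the conditional log moment generating function of an increment. Then $\Lambda(0)=0$ and $\Lambda'(0)\le0$. Also $\Lambda''\le U^2/4$, because $\Lambda''$ is the variance of a distribution on an interval of length $U$. Hence $\mathbb E e^{\lambda(M_m-M_0)}\le e^{m\lambda^2U^2/8}$ for $\lambda\ge0$. Markov's inequality with $\lambda=U^{-1}\sqrt{8\log(1/\delta)/m}$ gives (3).

## 3 THE EXCHANGE ARGUMENT

### 3.1 PROBLEM DEFINITION

We work under the assumptions of Hu et al. (2019). Let $k_x$ be a kernel on $\mathcal X$ with feature map $\phi$. Let $k_\gamma$ be a kernel on the reproducing kernel Hilbert space $\mathcal H_{k'_x}$, with feature map $\psi$.

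**Assumption 1.** The sample sets $\mathcal D^1,\dots,\mathcal D^m$ are i.i.d. Each arises by drawing a distribution on $\mathcal X\times\mathcal Y$, called a domain, and then $\bar n$ i.i.d. instances from it. The test domain is an independent draw from the same law on domains.

**Assumption 2.** We have $k_x\le U_{k_x}^2$, $k'_x\le U_{k'_x}^2$ and $k_\gamma\le U_{k_\gamma}^2$.

**Assumption 3.** The map $\psi$ is $L_{k_\gamma}$-Lipschitz.

**Assumption 4.** For each $y$, the loss $\ell(\cdot,y):\mathbb R\to[0,U_\ell]$ is $L_\ell$-Lipschitz.

The constants in (1) are

$$
c_1=2\sqrt2\,L_\ell U_{k_x}L_{k_\gamma}U_{k'_x},\qquad c_2=2L_\ell U_{k_x}U_{k_\gamma}.
$$

### 3.2 FEATURE TRANSFORMATION

An extended input $\tilde X=(\mathbb P,x)$ consists of a marginal distribution and a point. Its feature vector is

$$
\Psi(\mathbb P,x)=\psi(\mu_{\mathbb P})\otimes\phi(x)\in\mathcal H:=\mathcal H_{k_\gamma}\otimes\mathcal H_{k_x}.
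$$

We view $\mathbf W$ as an operator from $\mathbb R^q$ to $\mathcal H_{k_x}$. As in Appendices C and D of Hu et al. (2019), the transformation acts on the second tensor factor:

$$
f(\tilde X\mathbf W)=\langle f,\psi(\mu_{\mathbb P})\otimes\mathbf W^T\phi(x)\rangle=\langle h,\Psi(\mathbb P,x)\rangle,\qquad h=(I\otimes\mathbf W)f.
$$

If $\|f\|\le1$, then

$$
\|h\|^2\le\|\mathbf W\|_{\rm op}^2\le\operatorname{tr}(\mathbf W^T\mathbf W)=\operatorname{tr}(\mathbf B^T\mathbf K\mathbf B).\tag{4}
$$

It therefore suffices to study the ball $\|h\|\le r$. For a sample set $\mathcal D=\{(x_i,y_i)\}_{i=1}^{\bar n}$ with empirical marginal $\hat{\mathbb P}$, put

$$
\mathcal L(h,\mathcal D)=\frac1{\bar n}\sum_{i=1}^{\bar n}\ell\big(\langle h,\Psi(\hat{\mathbb P},x_i)\rangle,y_i\big).
$$

The training loss and the expected test loss are

$$
\hat{\mathcal E}(h)=\frac1m\sum_{s=1}^m\mathcal L(h,\mathcal D^s),\qquad
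\mathcal E(h)=\mathbb E\,\ell\big(\langle h,\Psi(\mathbb P^t_X,X^t)\rangle,Y^t\big).
$$

The expectation is over the test domain $\mathbb P^t$ and an instance drawn from it. Hu et al. write $\mathcal E(f,\infty)$ for $\mathcal E(h)$.

### 3.3 THE SUPERMARTINGALE

Only two properties of $\mathcal L$ matter. We state them for an arbitrary random element $Z$.

**Definition 1 (Regular loss).** A function $g(h,Z)$ of $h\in\mathcal H$ is *$(U,R)$-regular* if it takes values in a fixed interval of length $U$, and there are vectors $v_1(Z),\dots,v_J(Z)$ of norm at most $R$ with

$$
|g(h,Z)-g(h',Z)|\le\frac1J\sum_{i=1}^J|\langle h-h',v_i(Z)\rangle|\qquad\text{for all }h,h'.
$$

Fix such a $g$ and write $G(h)=\mathbb E\,g(h,Z)$. Let $V$ be one of the vectors $v_i(Z)$, with the index chosen uniformly and independently of everything else. Let $\xi=2\epsilon V$, where $\epsilon$ is an independent uniform sign.

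**Lemma 1 (Exchange).** *For every finite nonempty $T\subset\mathcal H$ and every $A:T\to\mathbb R$,*

$$
\mathbb E\max_{h\in T}\big[A(h)+g(h,Z)-G(h)\big]\le\mathbb E\max_{h\in T}\big[A(h)+\langle h,\xi\rangle\big].
$$

*Proof.* Let $u=u(Z)$ be the maximizer on the left, with ties broken by a fixed order. Let $u'$ be a copy of $u$ independent of $(Z,V)$. Then $\mathbb EA(u)=\mathbb EA(u')$ and $\mathbb EG(u)=\mathbb EG(u')=\mathbb E\,g(u',Z)$. So the left side equals

$$
\begin{aligned}
&\mathbb E\left[\tfrac12A(u)+\tfrac12A(u')+g(u,Z)-g(u',Z)\right]\\
&\quad\le\mathbb E\left[\tfrac12A(u)+\tfrac12A(u')+|\langle u-u',V\rangle|\right]\\
&\quad\le\mathbb E\left[\tfrac12\max_{h\in T}\big(A(h)+2\langle h,V\rangle\big)+\tfrac12\max_{h\in T}\big(A(h)-2\langle h,V\rangle\big)\right].
\end{aligned}
$$

For the last step, insert whichever of $u,u'$ has the larger inner product with $V$ into the first maximum, and the other into the second. The final line is the right side of the lemma. ∎

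**Theorem 1.** *Let $g$ be $(U,R)$-regular, and let $Z_1,\dots,Z_m$ be independent copies of $Z$. For each $r\ge0$, with probability at least $1-\delta$,*

$$
\sup_{\|h\|\le r}\left[\frac1m\sum_{s=1}^mg(h,Z_s)-G(h)\right]\le\frac{2Rr}{\sqrt m}+U\sqrt{\frac{\log(1/\delta)}{2m}}.
$$

*Proof.* The bracket is continuous in $h$. Its supremum is thus the increasing limit of its maxima over finite parts of a countable dense subset of the ball. So it suffices to treat a finite subset $T$ of the ball.

Let $\xi_1,\dots,\xi_m$ be independent copies of $\xi$, independent of the data. With $\mathbb E_\xi$ denoting expectation over them, define

$$
M_k=\mathbb E_\xi\max_{h\in T}\left[\sum_{s\le k}\big(g(h,Z_s)-G(h)\big)+\sum_{s>k}\langle h,\xi_s\rangle\right].\tag{5}
$$

Fix $Z_1,\dots,Z_{k-1}$ and $\xi_{k+1},\dots,\xi_m$, and apply Lemma 1 with $A$ equal to the sum of the terms with $s\ne k$. Averaging over $\xi_{k+1},\dots,\xi_m$ gives

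$$
\mathbb E[M_k\mid Z_1,\dots,Z_{k-1}]\le M_{k-1}.
$$

Replacing $g(h,Z_k)$ in (5) by the two endpoints of its range shows that, given the past, $M_k$ lies in an interval of length $U$. Since the $\xi_s$ are independent and centered,

$$
M_0\le r\,\mathbb E\Big\|\sum_s\xi_s\Big\|\le r\Big(\sum_s\mathbb E\|\xi_s\|^2\Big)^{1/2}\le2Rr\sqrt m.
$$

The quantity to be bounded is $M_m/m$, so (3) finishes the proof. ∎

### 3.4 EMPIRICAL ESTIMATION

Take $Z=\mathcal D$ and $v_i=L_\ell\Psi(\hat{\mathbb P},x_i)$. By Assumptions 2 and 4,

$$
\mathcal L\text{ and }-\mathcal L\text{ are }(U_\ell,\,c_2/2)\text{-regular}.\tag{6}
$$

It remains to account for the use of $\hat{\mathbb P}$ in place of the true marginal $\mathbb P_X$. By exchangeability,

$$
\mathbb E\mathcal L(h,\mathcal D)=\mathbb E\,\ell\big(\langle h,\Psi(\hat{\mathbb P},x_1)\rangle,y_1\big),
$$

and $\mathcal E(h)$ is the same expression with $\mathbb P_X$ for $\hat{\mathbb P}$. Assumptions 2–4 and (2), applied given the domain, yield the deterministic estimate

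$$
|\mathbb E\mathcal L(h,\mathcal D)-\mathcal E(h)|\le L_\ell\|h\|U_{k_x}L_{k_\gamma}\,\mathbb E\|\mu_{\hat{\mathbb P}}-\mu_{\mathbb P_X}\|\le\frac{c_1\|h\|}{\sqrt{8\bar n}}.\tag{7}
$$

## 4 LEARNING THEORY ANALYSIS

Both guarantees follow by substitution into Theorem 1. We begin with the excess risk.

**Theorem 2.** *Suppose Assumptions 2–4 hold. Fix $\mathbf W$ and put $r^2=\operatorname{tr}(\mathbf B^T\mathbf K\mathbf B)$. Let $\hat h$ and $h^*$ minimize the training loss and the expected test loss, respectively, over $\{(I\otimes\mathbf W)f:\|f\|\le1\}$.*

*(a) Under Assumption 1, with probability at least $1-\delta$,*

$$
\mathcal E(\hat h)-\mathcal E(h^*)\le r\left(\frac{c_1}{\sqrt{2\bar n}}+\frac{c_2}{\sqrt m}\right)+U_\ell\sqrt{\frac{2\log(1/\delta)}m}.
$$

*(b) Suppose instead that the test domain is fixed and that the training data are $n$ independent copies of $((\mathbb P_X^t,X^t),Y^t)$. Then, with probability at least $1-\delta$,*

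$$
\mathcal E(\hat h)-\mathcal E(h^*)\le\frac{2L_\ell U_{k_x}\|\psi(\mu_{\mathbb P^t_X})\|\,r}{\sqrt n}+U_\ell\sqrt{\frac{2\log(1/\delta)}n}.
$$

Appendix A contains the proof. The excess risk bound of Hu et al. (2019, Theorem 2) is

$$
4L_\ell L_{k_\gamma}U_{k'_x}U_{k_x}\,r/\sqrt n+\sqrt{2\log(2/\delta)/n}.
$$

Its proof tacitly uses the i.i.d. sampling of part (b), together with $U_\ell\le1$ and $\|\psi(\mu_{\mathbb P_X^t})\|\le L_{k_\gamma}U_{k'_x}$. Under these conditions, part (b) implies it with 2 in place of 4. Section 5.2 shows that the sampling condition cannot be dropped. Part (a) is the version that holds for an unseen domain.

We now turn to the main result.

**Theorem 3.** *Suppose Assumptions 1–4 hold. Fix $r\ge0$ and define*

$$
\beta(\delta)=U_\ell\sqrt{\frac{\log(1/\delta)}{2m}}+r\left(\frac{c_1}{\sqrt{8\bar n}}+\frac{c_2}{\sqrt m}\right).
$$

*For each sign $\sigma\in\{-1,1\}$,*

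$$
\Pr\left[\sup_{\|h\|\le r}\sigma\big(\hat{\mathcal E}(h)-\mathcal E(h)\big)>\beta(\delta)\right]\le\delta.\tag{8}
$$

*Consequently, with probability at least $1-\delta$, every transformation with $\operatorname{tr}(\mathbf B^T\mathbf K\mathbf B)\le r^2$ satisfies*

$$
\Delta=\sup_{\|f\|\le1}\left|\frac1{m\bar n}\sum_{s=1}^m\sum_{i=1}^{\bar n}\ell\Big(f\big((\hat{\mathbb P}^s,x_i^s)\mathbf W\big),y^s_i\Big)-\mathcal E(f,\infty)\right|\le\beta(\delta/2).\tag{9}
$$

*If $\delta\le3\cdot10^{-5}$, then $\beta(\delta/2)$ in (9) can be replaced by $\beta(\delta)$.*

Appendix B contains the proof. Since $\log(2m/\delta)>1/8$, the quantity $\beta(\delta)$ is at most the right side of (1), term by term. Thus (9) proves (1) for all $m$, $\bar n$ and $\delta$ once its $\log(1/\delta)$ is read as $\log(2/\delta)$. The last assertion proves (1) as printed for small $\delta$.

The two terms of order $(m\bar n)^{-1/2}$ in (1) have disappeared, as has the factor $\sqrt{\log(2m/\delta)}$. For fixed $r$, the bound therefore tends to zero whenever $m,\bar n\to\infty$, without the requirement $\log m=o(\bar n)$.

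The original proof treats $\mathbf W$ as nonrandom. In (9), only $r$ has to be nonrandom, so $\mathbf B$ may be learned from the same data. The MDA objective is invariant under scaling of $\mathbf B$, so its solution can be normalized to a prescribed trace.

## 5 SYNTHETIC EXAMPLES

### 5.1 CONFIDENCE LEVEL

We show that (1) can fail with probability greater than $\delta$. Index the domains by $\theta\sim\mathcal N(0,1)$. In domain $\theta$, let $X\sim\mathcal N(\theta,1)$ and $Y=\mathbf 1\{\theta>0\}$. Use Gaussian kernels, any transformation with $r\le1$, and the loss

$$
\ell(t,y)=\min\{1,|\eta t-y|\},
$$

for which $U_\ell=1$ and $L_\ell=\eta$. Take $m=3$, $\bar n=10^4$ and $\delta=0.24$.

At $f=0$ the loss equals the label, so the expected test loss is $1/2$. With probability $1/4$, the three source domains share one label, and the training loss is then 0 or 1. Hence $\Pr[\Delta\ge1/2]\ge1/4>\delta$.

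The first two terms on the right of (1) are below $0.006$ and $0.488$, and the rest is proportional to $\eta$. For small $\eta>0$ the right side is therefore below $1/2$, which contradicts (1) at level $1-\delta$.

### 5.2 EXCESS RISK ON AN UNSEEN DOMAIN

Let all kernels equal 1 and let $\mathbf W=1$, so that the decision functions are the constants in $[-1,1]$. Take $\ell(t,y)=\min\{1,|t-y|/2\}$ and $m=1$. Give each domain a constant label in $\{-1,1\}$, chosen by a fair coin.

The empirical minimizer predicts the source label. With probability $1/2$ the test domain has the opposite label, and the excess risk on that domain is 1. This holds for every training size $n$. So without a condition such as that of Theorem 2(b), no bound on this excess risk can vanish as $n\to\infty$.

## 6 CONCLUSION

We gave a short, self-contained proof of the generalization bound for MDA, with its confidence level corrected. One exchange inequality turns the uniform deviation into the last value of a supermartingale, and estimating the marginals adds only a deterministic bias. The same argument bounds the excess risk. The generalization bound also covers transformations learned from the training data under a trace constraint.

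## Appendix

### A Proof of Theorem 2

(a) The minimizer $h^*$ is nonrandom. By (6), the function $g(h,\mathcal D)=\mathcal L(h^*,\mathcal D)-\mathcal L(h,\mathcal D)$ is $(2U_\ell,c_2/2)$-regular. Its empirical mean at $\hat h$ is nonnegative, and $\|\hat h\|\le r$ by (4). Theorem 1 therefore gives, with probability at least $1-\delta$,

$$
-G(\hat h)\le\frac{c_2r}{\sqrt m}+U_\ell\sqrt{\frac{2\log(1/\delta)}m}.
$$

Applying (7) at $\hat h$ and at $h^*$ gives $\mathcal E(\hat h)-\mathcal E(h^*)\le-G(\hat h)+2c_1r/\sqrt{8\bar n}$, which proves the claim.

(b) Let $Z=(X^t,Y^t)$ be a single instance, and let $g(h,Z)$ be the loss of $h^*$ on it minus the loss of $h$. With $J=1$ and $v_1=L_\ell\Psi(\mathbb P^t_X,X^t)$, this function is $(2U_\ell,\,L_\ell U_{k_x}\|\psi(\mu_{\mathbb P^t_X})\|)$-regular. Its empirical mean at $\hat h$ is again nonnegative, and $-G(\hat h)$ is now exactly the excess risk. Apply Theorem 1 with $n$ in place of $m$. ∎

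### B Proof of Theorem 3

By (6), Theorem 1 applies to $g=\sigma\mathcal L$ with $U=U_\ell$ and $2R=c_2$. Adding (7) gives (8). Using (8) at $\delta/2$ for both signs, together with (4), gives (9).

Only the last assertion uses an outside result. Under the hypotheses of (3), Pinelis (2006, Corollary 2.2) shows that for all real $x$,

$$
\Pr\left[M_m-M_0\ge xU\sqrt m/2\right]\le5!\,(e/5)^5\,\Pr[\mathcal N(0,1)\ge x],
$$

where $5!\,(e/5)^5<5.7$. Take $x=\sqrt{2\log(1/\delta)}$, so that the threshold is the one in (3). If $\delta\le3\cdot10^{-5}$, then $x>4.56$, and the right side is at most

$$
\frac{5.7\,e^{-x^2/2}}{x\sqrt{2\pi}}<\frac\delta2.
$$

Using this in place of (3) in the proof of Theorem 1 bounds the probability in (8) by $\delta/2$. A union bound over the two signs completes the proof. ∎

### C Related Work

Blanchard et al. (2011) introduced the two-stage sampling model and the three-term decomposition that Hu et al. (2019) follow. Muandet et al. (2013) brought $\operatorname{tr}(\mathbf B^T\mathbf K\mathbf B)$ into the analysis. Deshmukh et al. (2019) and Wang et al. (2026) likewise treat the sampling of domains and of instances separately.

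The closest work is Blanchard et al. (2021). We take two ideas from it: treating a sample set as one observation, and representing it by one uniformly chosen instance. Their proof then calls on the Rademacher complexity theory of Bartlett and Mendelson (2002). Lemma 1 and the process (5) take the place of that theory here.

These two devices have their own precedents. The last inequality in Lemma 1 is the two-point comparison from the usual proof of the contraction principle (Ledoux and Talagrand, 1991; Meir and Zhang, 2003). Passing to an independent copy is the basic move of symmetrization, and applying it to an optimizer is familiar from stability arguments (Bousquet and Elisseeff, 2002). The process (5) has the form of a random-playout relaxation in online learning (Cesa-Bianchi and Shamir, 2011; Rakhlin et al., 2012, Section 7), with Lemma 1 playing the role of the one-step condition used there.

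What we add is the observation that an independent copy of the maximizer leads directly from the centered loss to a linear function. One supermartingale then controls both the size of the supremum and its fluctuations. We are not aware of an earlier proof of this form.
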